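# Honest Bands for Regression Sensitivity Curves without Cutoff Regularity

Claude

*Autonomous unpublished manuscript*

We construct a simultaneous confidence band for the worst-case movement of a regression coefficient under selective exclusion. Its asymptotic coverage is uniform over populations, requires no condition on the score distribution at the cutoff, and holds both with fixed adjustments and with full refitting. Section 1 relates the band to earlier work. Section 2 states the results, including a necessary and sufficient condition for the functional central limit theorem under fixed adjustments. Section 3 contains the proofs, and Section 4 gives sufficient conditions and populations in which plug-in inference fails.

## 1 Introduction

Konrad and Kuschnig (2026a) study the largest fall $\delta(p)$ in a regression coefficient that excluding a population share $p$ can cause, with the control adjustments held fixed. Their supplement (Konrad and Kuschnig, 2026b) proves a functional central limit theorem for this curve (Theorem S2) and gives a simultaneous band for its gap to the conclusion margin (Theorem S3). Labels with the prefix S refer to that supplement.

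Those theorems assume a score density bounded above and below near every cutoff, a positive variance floor, and budgets bounded away from zero. They concern one fixed population, and the band requires a positive margin. Discrete populations, such as the one in their main application, are covered only for the scalar tipping fraction, and only when a single record type is split at the cutoff (Proposition S1).

### 1.1 Contributions

Our main result, Theorem 4, strengthens Theorem S3 in three ways.

1. **Assumptions.** Only the moment and denominator conditions remain. Atoms, ties, gaps in the support and zero variances are allowed, and the budget range may start at zero.
2. **Uniformity.** Coverage is uniform over every class in which those conditions hold uniformly. This includes near-ties, many sparsely observed record types and vanishing margins.
3. **Targets.** The band covers the worst case of any smooth function of deleted and full-population moments. One example is the fully refitted coefficient, for which the exclusion problem is nonconvex.

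Under the assumptions of Theorem S3, the two bands agree to first order. Theorem 3 identifies exactly when the conclusion of Theorem S2 holds. Outside that case, a nominal 95% plug-in interval can have limiting coverage below 8% (Proposition 2).

### 1.2 Related literature

We use the tail duality of Rockafellar and Uryasev (2000), as Konrad and Kuschnig do. Our sets of deleted moments are sections of the lift zonoid of Koshevoy and Mosler (1998). For a known score, Mafusalov, Shapiro and Uryasev (2018) give the asymptotics of the crossing, and Gribkova, Wang and Zitikis (2025) treat integrated quantiles. Non-normal limits caused by a gap at the trimming point go back to Stigler (1973).

Broderick, Giordano and Meager (2020) approximate worst-case refitting to first order, and Fisher et al. (2022) study the population limit of that approximation. For exact refitting, Moitra and Rohatgi (2023) give algorithms and hardness results, and Azar, Feldman and Nadler (2025) give concentration bounds. We know of no earlier confidence band for the population refitting curve.

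Theorem 1 is an envelope argument in the tradition of Gauvin and Dubeau (1982) and Milgrom and Segal (2002). Extrema of Gaussian processes arise as limits of optimal values in Shapiro (1991), and Fang and Santos (2019) and Firpo, Galvao and Parker (2023) develop inference from directional derivatives. We borrow the idea of computing critical values over nearly binding indices from Andrews and Soares (2010) and Chernozhukov, Lee and Rosen (2013). What makes that idea usable here is a finite-sample bound that needs no derivative of the value at the population law.

## 2 Inference without Cutoff Regularity

### 2.1 Setup and assumptions

Let $f\in\mathbb R^J$ be a vector of features of a record, with first coordinate $1$ and $J$ fixed. We identify a population with the law of $f$ and write $Rg$ for the expectation of $g$ under a law $R$. Observations are i.i.d. from $P$, with empirical law $P_N$ and empirical process $\mathbb G_N=\sqrt N(P_N-P)$. Probabilities are inner or outer probabilities where needed.

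A *rule* is a measurable deletion weight $D\in[0,1]$, and its budget is $RD$. Fix $\bar p<1$. For $p\in[0,\bar p]$ and a criterion $\phi(m,\mu)$, define

$$K_R(p)=\{R[Df]:RD=p\},\qquad V_R(p)=\max_{m\in K_R(p)}\phi(m,Rf).$$

The set $K_R(p)$ is convex. It is compact when $R|f|<\infty$, by weak-star compactness of the rules. We estimate $V=V_P$ by $\hat V=V_{P_N}$.

**Assumption 1** (Moments and smoothness). *The class $\mathbf P$ of populations satisfies:*

*(a) $\lim_{t\to\infty}\sup_{P\in\mathbf P}P[|f|^2\mathbf 1\{|f|>t\}]=0$;*

*(b) $\phi$ is twice continuously differentiable on a neighborhood of the closure of $\{(m,Pf):P\in\mathbf P,\ p\le\bar p,\ m\in K_P(p)\}$.*

**Regression criteria.** Let $f$ list $1$ and the distinct entries of $xx'$ and $xy$. Write $Q=\mathbb E[xx']$, let $\beta$ be the projection coefficient, and put $u=y-x'\beta$. For a contrast $a\ne0$, set $r=Q^{-1}a$, $Y=(r'x)u$ and $Z=(r'x)^2/(a'r)$. The fixed-adjustment and refitting curves are

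$$\delta(p)=\max_{\mathbb ED=p}\frac{\mathbb E[DY]}{B_D},\qquad \delta^{\rm re}(p)=\max_{\mathbb ED=p}a'(\beta-\beta_D),$$

where $B_D=1-\mathbb E[DZ]$, $Q_D=\mathbb E[(1-D)xx']$ and $\beta_D=Q_D^{-1}\mathbb E[(1-D)xy]$. Both have the form $V$. So do their *gaps*, obtained by subtracting the margin $a'\beta-b$ for a floor $b$ that is fixed or proportional to $a'\beta$.

For a single population, (a) says that $\mathbb E|x|^4$ and $\mathbb E[|x|^2u^2]$ are finite. For $\delta$, condition (b) holds when $B_D$ and the eigenvalues of $Q$ stay away from zero over budgets up to $\bar p$. These are standing conditions in the supplement. For $\delta^{\rm re}$, it suffices that the eigenvalues of $Q_D$ stay away from zero. Longer feature vectors accommodate two-stage least squares and coefficients divided by their sandwich standard deviations.

We multiply $\phi$ by a smooth cutoff function, so that it is $C^2$ with compact support and unchanged near the set in (b). By Lemmas 1 and 3, this leaves every statistic unchanged with probability tending to one, uniformly over $\mathbf P$. Let $C\ge1$ bound $|\nabla\phi|$ and the Lipschitz constant of $\nabla\phi$.

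### 2.2 Score sets and a finite-sample bound

For real $\xi$, let $H_R(v,\xi;p)=R(v'f-\xi)_++p\xi$. Extend $H_R$ to $\xi=\pm\infty$ by limits. These are $+\infty$, except that $H_R(v,+\infty;0)=0$. A rule of budget $p$ satisfies

$$R[D\,v'f]=p\xi+R[D(v'f-\xi)]\le H_R(v,\xi;p),\tag{1}$$

with equality exactly when, almost surely, $D=1$ on $\{v'f>\xi\}$ and $D=0$ on $\{v'f<\xi\}$. Hence the support function of $K_R(p)$ is

$$T_R(v;p):=\max_{m\in K_R(p)}v'm=\min_\xi H_R(v,\xi;p).\tag{2}$$

For $p>0$, the minimizing cutoffs are the $(1-p)$-quantiles of $v'f$.

Let $\Theta$ be the compact set of triples $\theta=(v,\ell,\xi)$ with $|v|,|\ell|\le C$ and $\xi\in[-\infty,\infty]$, with distance in $\xi$ measured through $\arctan$. Define

$$\psi_\theta=(v'f-\xi)_+-(-\xi)_++\ell'f.$$

This extends continuously to $(v+\ell)'f$ at $\xi=-\infty$ and to $\ell'f$ at $\xi=+\infty$. Moreover, $|\psi_\theta|\le2C|f|$.

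For $\varepsilon\ge0$, let $\Lambda_R^\varepsilon(p)$ be the set of $\theta\in\Theta$ for which some $m\in K_R(p)$ satisfies

$$\phi(m,Rf)\ge V_R(p)-\varepsilon,\qquad (v,\ell)=\nabla\phi(m,Rf),\qquad H_R(v,\xi;p)\le T_R(v;p)+\varepsilon.\tag{3}$$

This nonempty set indexes the nearly optimal rules together with their nearly optimal cutoffs. Write $\Lambda_R=\Lambda_R^0$.

**Theorem 1** (Mean-value bound). *Let $R_0,R_1$ have finite first moments, and put $\Delta=R_1-R_0$ and $R_t=R_0+t\Delta$. For every $p\in[0,\bar p]$,*

$$\inf_{0<t<1}\ \inf_{\theta\in\Lambda_{R_t}(p)}\Delta\psi_\theta\ \le\ V_{R_1}(p)-V_{R_0}(p)\ \le\ \sup_{0<t<1}\ \sup_{\theta\in\Lambda_{R_t}(p)}\Delta\psi_\theta .$$

With $R_0=P$ and $R_1=P_N$, this bounds the estimation error by an empirical process, with no remainder term.

### 2.3 Limit laws

Fix $P$ and let $\mathbb G$ be its Brownian bridge. The *score set* at budget $p$ is

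$$\mathcal S(p)=\{\psi_\theta-P\psi_\theta:\theta\in\Lambda_P(p)\}\subset L^2(P).$$

Call $p$ *regular* if $\mathcal S(p)$ has a single element, denoted $\psi_p$. The budget $p=0$ is always regular. Below, $\mathscr P$ is a nonempty compact subset of $[0,\bar p]$.

**Theorem 2** (Limits of the fitted curve). *Suppose Assumption 1 holds for $\{P\}$.*

*(i) If every $p\in\mathscr P$ is regular, then $p\mapsto\psi_p$ is continuous in $L^2(P)$ and*

$$\sup_{p\in\mathscr P}\big|\sqrt N\{\hat V(p)-V(p)\}-\mathbb G_N\psi_p\big|=o_p(1).$$

*In particular, $\sqrt N(\hat V-V)\rightsquigarrow(\mathbb G\psi_p)_p$ in $\ell^\infty(\mathscr P)$.*

*(ii) If each maximizer $m$ at budget $p$ has only one minimizing cutoff, then*

$$\sqrt N\{\hat V(p)-V(p)\}=\max_{\psi\in\mathcal S(p)}\mathbb G_N\psi+o_p(1).$$

For fixed adjustments, put $W=Y+\delta(p)Z$. Section 3.3 shows that the optimal rules are the maximizers of $\mathbb E[DW]$ at budget $p$, and that the scores are, up to centering,

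$$\psi_{D,\xi}=\frac1{B_D}\Big[(W-\xi)_++\delta(1-B_D)Z-x'Q^{-1}\Big\{(r'x)\mathbb E[Dxu]+\Big(u+\frac{2\delta\,r'x}{a'r}\Big)\mathbb E[Dx\,r'x]\Big\}\Big].\tag{4}$$

Here $\delta=\delta(p)$, the rule $D$ is optimal, and $\xi$ is a $(1-p)$-quantile of $W$. When $D=\mathbf 1\{W\ge\xi\}$, this is the score $\Psi_a/B_a$ of equation (S4), up to a constant.

**Theorem 3** (Exact condition for a Gaussian limit). *Let $V$ be the fixed-adjustment curve or its gap, and suppose Assumption 1 holds for $\{P\}$. For $0<p\le\bar p$,*

$$\sqrt N\{\hat V(p)-V(p)\}\rightsquigarrow\begin{cases}\max_{\psi\in\mathcal S(p)}\mathbb G\psi&\text{if the $(1-p)$-quantile of $W$ is unique},\\ \min_{\psi\in\mathcal S(p)}\mathbb G\psi&\text{otherwise}.\end{cases}$$

*The process $\sqrt N(\hat V-V)$ has a tight centered Gaussian limit in $\ell^\infty(\mathscr P)$ if and only if every $p\in\mathscr P$ is regular.*

### 2.4 The simultaneous band

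Fix $\alpha\in(0,1)$ and a minimum scale $s_0>0$. Choose $\varepsilon_N\to0$ with $\sqrt N\varepsilon_N\to\infty$, and set

$$\hat\Lambda(p)=\Lambda_{P_N}^{\varepsilon_N}(p),\qquad \hat s(\theta)=\max\{s_0,\operatorname{sd}_{P_N}(\psi_\theta)\},\qquad \hat s_p=\sup_{\theta\in\hat\Lambda(p)}\hat s(\theta).$$

With independent standard normal multipliers $e_i$, let $\mathbb G_N^*\psi=N^{-1/2}\sum_ie_i\{\psi(f_i)-P_N\psi\}$. Let $\hat q$ be the larger of $z_{1-\alpha/2}$ and the conditional $(1-\alpha)$-quantile of

$$\sup_{p\in\mathscr P}\ \sup_{\theta\in\hat\Lambda(p)}|\mathbb G_N^*\psi_\theta|/\hat s(\theta).\tag{5}$$

The band is $\mathcal C(p)=[\hat V(p)\pm\hat q\,\hat s_p/\sqrt N]$.

**Theorem 4** (Honest simultaneous band). *Suppose Assumption 1 holds.*

*(i) The maximal width of the band is $O_p(N^{-1/2})$ uniformly over $\mathbf P$, and*

$$\liminf_{N\to\infty}\ \inf_{P\in\mathbf P}\ \inf_{\mathscr P\subset[0,\bar p]}\ \mathbb P_P\big(V_P(p)\in\mathcal C(p)\text{ for all }p\in\mathscr P\big)\ge1-\alpha .$$

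*(ii) Fix $P$ and a set $\mathscr P$ of regular budgets. Put $\sigma(p)=\|\psi_p\|_{L^2(P)}$ and suppose $\max_{\mathscr P}\sigma\ge s_0$. Then coverage tends to $1-\alpha$. Uniformly on $\mathscr P$, the half-width is*

$$[\,q\max\{s_0,\sigma(p)\}+o_p(1)\,]/\sqrt N,$$

*where $q$ is the $(1-\alpha)$-quantile of $\sup_{p\in\mathscr P}|\mathbb G\psi_p|/\max\{s_0,\sigma(p)\}$.*

*(iii) For the fixed-adjustment gap, suppose the assumptions of Theorem S3 hold and $s_0\le\min_{\mathscr P}\sigma$. Then the endpoints differ from those of the band in Theorem S3 by $o_p(N^{-1/2})$, uniformly on $\mathscr P$.*

**Whole observations.** Theorems 2–4 also hold when the estimate, or the center of the band, is the maximum over deletions of exactly $\lfloor Np\rfloor$ observations. Section 3.1 proves this.

**Other margins.** At a fixed law, any margin satisfying Assumption S2 is allowed: append its influence function to $f$. The margin does not enter the maximization. Substituting its estimate and fitted scores therefore changes the center by $o_p(N^{-1/2})$, and the scales and multiplier process by $o_p(1)$, uniformly.

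### 2.5 Connection to tipping inference

For $\iota=\pm1$, let $g_\iota(p)$ be either regression curve for the contrast $\iota a$, minus $\iota(a'\beta-b)$. Choose $\iota_*$ with $\iota_*(a'\beta-b)\ge0$. The clipped tipping fraction $p^\dagger$ is the first $p\in[0,\bar p]$ with $g_{\iota_*}(p)\ge0$, or $\bar p$ if there is none.

Let $\mathcal C_\iota(p)$ be the interval for $g_\iota(p)$ computed with $\mathscr P=\{p\}$. Retain a budget $p<\bar p$ if $0\in\mathcal C_\iota(p)$ for some $\iota$. Retain $\bar p$ if $\mathcal C_\iota(\bar p)$ meets $(-\infty,0]$ for some $\iota$.

**Corollary 1** (Uniform tipping inference). *Under Assumption 1, the retained set contains $p^\dagger$ with asymptotic probability at least $1-\alpha$, uniformly over $\mathbf P$. No lower bound on the margin is needed.*

*Proof.* The function $g_{\iota_*}$ is continuous by Lemma 1(c) and nonpositive at zero. Thus either $g_{\iota_*}(p^\dagger)=0$, or $p^\dagger=\bar p$ and $g_{\iota_*}(\bar p)<0$. In both cases, $p^\dagger$ is retained whenever $\mathcal C_{\iota_*}(p^\dagger)$ covers its target. Apply Theorem 4(i), which is uniform over the budget. □

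These are asymptotic results for i.i.d. data in fixed dimension, and we have not studied finite-sample calibration. The band may be conservative at irregular budgets. With fixed adjustments, the nearly optimal sample rules form a polytope. Refitting requires global optimization, for which we offer no efficient algorithm, and its rank condition excludes budgets that can remove an entire control category.

## 3 Proofs for Curve Inference

### 3.1 Stability of the index sets

Define $\rho(R,R')=\sup\{|(R-R')(v'f-\xi)_+|:|v|\le1,\ \xi\in\mathbb R\}$, and let $d_H$ denote Hausdorff distance.

**Lemma 1** (Transfer between laws). *Suppose $R|f|,R'|f|\le C_1$. Put $\rho=\rho(R,R')$ and $L=4C(1+C_1)$.*

*(a) $|Rf-R'f|\le\rho$, $d_H(K_R(p),K_{R'}(p))\le\rho$ and $|V_R(p)-V_{R'}(p)|\le2C\rho$.*

*(b) Each point of $\Lambda_R^\varepsilon(p)$ is within $L\rho$ of a point of $\Lambda_{R'}^{\varepsilon+L\rho}(p)$.*

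*(c) $d_H(K_R(p),K_R(p'))$ is at most $(|p-p'|\,R|f|^2)^{1/2}$ and at most $|p-p'|\operatorname{ess\,sup}_R|f|$.*

*Proof.* Letting $\xi\to-\infty$ in the definition of $\rho$ gives the first bound in (a). By (2), the support functions differ by at most $\rho$ on unit vectors, which gives the second. The third follows because $\phi$ is $C$-Lipschitz.

For (b), take $m$ and $(v,\ell,\xi)$ as in (3). Choose $\tilde m\in K_{R'}(p)$ within $\rho$ of $m$, and put $(\tilde v,\tilde\ell)=\nabla\phi(\tilde m,R'f)$. By (a), $\tilde m$ is $(\varepsilon+4C\rho)$-optimal and the gradient moves by at most $2C\rho$. The functions $H_R(v,\cdot\,;p)$ and $H_{R'}(\tilde v,\cdot\,;p)$ are finite on the same set, where they differ by at most $C\rho+2CC_1\rho$. Their minima obey the same bound. Hence $(\tilde v,\tilde\ell,\xi)\in\Lambda_{R'}^{\varepsilon+L\rho}(p)$.

For (c), mix a rule $D$ with the constant $0$ or $1$ to obtain a rule $\tilde D$ of budget $p'$ with $R|\tilde D-D|=|p-p'|$. Hölder's inequality gives both bounds. □

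**Whole observations.** Let $k=\lfloor Np\rfloor$ and $m\in K_{P_N}(k/N)$. A vertex of the polytope $\{D\in[0,1]^N:N^{-1}\sum_iD_if_i=m\}$ has at most $J$ fractional coordinates, and their sum is an integer. Rounding them while preserving the sum moves $m$ by at most $J\max_i|f_i|/N$. By Lemma 1(c), the maximum over $k$-subsets is therefore within $C(J+1)\max_i|f_i|/N$ of $\hat V(p)$. Assumption 1(a) and a union bound make this $o_p(N^{-1/2})$, uniformly in $P$ and $p$.

**Lemma 2** (Closedness). *Let $P|f|^2<\infty$. If $p_n\to p$, $\varepsilon_n\to0$, $\theta_n\in\Lambda_P^{\varepsilon_n}(p_n)$ and $\theta_n\to\theta$, then $\theta\in\Lambda_P(p)$.*

*Proof.* By Lemma 1(c), $K_P$, $V_P$ and $T_P$ are continuous. A subsequence of the moments $m_n$ in (3) therefore converges to a maximizer at $p$ whose gradient is $(v,\ell)$.

The cutoff condition passes to the limit if $H_P$ is jointly lower semicontinuous. It is continuous at finite $\xi$. At $-\infty$, use $H_P\ge v'Pf-(1-p)\xi$ and $p\le\bar p<1$. At $+\infty$, use $H_P\ge p\xi$. □

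### 3.2 The mean-value bound and the score process

*Proof of Theorem 1.* Put $\nu(t)=V_{R_t}(p)$. Since $\rho(R_t,R_{t'})=|t-t'|\rho(R_0,R_1)$, Lemma 1(a) makes $\nu$ Lipschitz. It suffices to show that, wherever $\nu$ is differentiable in $(0,1)$,

$$\Delta\psi_{\theta_1}\le\nu'(t)\le\Delta\psi_{\theta_2}\quad\text{for some }\theta_1,\theta_2\in\Lambda_{R_t}(p).\tag{6}$$

For $p=0$, we have $\nu(t)=\phi(0,R_tf)$, and (6) holds with $\xi=+\infty$. Assume $p>0$.

*An optimal rule is a tail rule.* Take an optimal $D$ under $R_t$. Put $m=R_t[Df]$, $(v,\ell)=\nabla\phi(m,R_tf)$ and $U=v'f$. Because $K_{R_t}(p)$ is convex, the first-order condition says that $m$ maximizes $v'm$ over it. Thus (1) is an equality at some cutoff.

Let $\xi^-$ be the essential supremum of $U$ under the measure $(1-D)R_t$, and let $\xi^+$ be its essential infimum under $DR_t$. Both measures have positive mass, so $-\infty<\xi^-\le\xi^+<\infty$. Equality holds in (1) at both points. Hence both are minimizing cutoffs, and

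$$D(U-\xi^\pm)=(U-\xi^\pm)_+\tag{7}$$

holds $R_t$-almost surely. As $0<t<1$, it also holds almost surely under $R_0$ and $R_1$.

*Restoring the budget.* Under $R_{t+h}$, the rule $D$ has budget $p+h\omega$, where $\omega=\Delta D$. Fix $\eta>0$ and set

$$(\xi,I)=\begin{cases}(\xi^+,\ D\,\mathbf 1\{U\le\xi^++\eta\})&\text{if }h\omega\ge0,\\ (\xi^-,\ (1-D)\mathbf 1\{U\ge\xi^--\eta\})&\text{if }h\omega<0.\end{cases}$$

In each case $R_tI>0$, and $\bar U=R_t[IU]/R_tI$ is within $\eta$ of $\xi$. For small $|h|$, the weight $D_h=D-h\omega I/R_{t+h}I$ lies in $[0,1]$ and has budget $p$ under $R_{t+h}$. Its moments are

$$R_{t+h}[D_hf]=m+h\Delta[Df]-h\omega\,R_t[If]/R_tI+o(h).$$

*Comparison.* Evaluate $\phi$ at this feasible point and use (7) to obtain

$$\begin{aligned}\nu(t+h)-\nu(t)&\ge h\{\Delta[DU]-\omega\bar U+\ell'\Delta f\}+o(h)\\&\ge h\,\Delta\psi_{(v,\ell,\xi)}-|h\omega|\eta+o(h).\end{aligned}$$

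Divide by $h$, take the limits $h\downarrow0$ and $h\uparrow0$ separately, and then let $\eta\downarrow0$. This gives the two inequalities in (6). □

Write $R_n\to_2R$ for weak convergence together with $R_n|f|^2\to R|f|^2<\infty$. By Assumption 1(a), every sequence in $\mathbf P$ has a subsequence that converges in this sense.

**Lemma 3** (Score process under drifting laws). *Sample from $P=P^{(N)}$, where $P^{(N)}\to_2P^\infty$. Let $\mathbb G$ be the $P^\infty$-bridge and put $s(\theta)=\max\{s_0,\operatorname{sd}_{P^\infty}(\psi_\theta)\}$. In the space of continuous functions on $\Theta$, $\mathbb G_N\rightsquigarrow\mathbb G$, and $\mathbb G_N^*\rightsquigarrow\mathbb G$ conditionally in probability. Moreover, $s$ is continuous, $\sup_\Theta|\hat s-s|=o_p(1)$, and $\rho_N:=\rho(P_N,P)=O_p(N^{-1/2})$.*

*Proof.* Each $\psi_\theta$ is a maximum of two linear functions of $f$. The class is therefore VC-subgraph, with envelope $2C|f|$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18).

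The map $(\theta,f)\mapsto\psi_\theta(f)$ is jointly continuous, so the class is pointwise measurable and equicontinuous on bounded sets. Truncation then shows that $R_n\to_2R$ implies uniform convergence of the covariances on $\Theta^2$. The limit is continuous by dominated convergence.

For a pointwise measurable VC-subgraph class, uniform convergence of covariances and a uniformly square-integrable envelope imply weak convergence of the empirical process to the limiting bridge (ibid., Section 2.8.3). This proves the claim for $\mathbb G_N$. The rate for $\rho_N$ follows from $\sqrt N\rho_N\le\sup_\Theta|\mathbb G_N\psi_\theta|$.

Similarly, $R_n\to_2R$ implies weak convergence of the $R_n$-bridges to the $R$-bridge. Covariance convergence gives the finite-dimensional limits, and Dudley's inequality with the uniform VC entropy bound gives tightness. Given the data, $\mathbb G_N^*$ is exactly the $P_N$-bridge. The weak law for uniformly integrable arrays gives $P_N\to_2P^\infty$ in probability, which proves the remaining claims. □

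Now let $\eta_N\to0$ with $\sqrt N\eta_N\to\infty$. Every mixture $R_t$ of $P$ and $P_N$ satisfies $\rho(R_t,P)\le\rho_N$. With probability tending to one, their first moments are bounded by a fixed $C_1$, and $L\rho_N\le\eta_N$. Lemma 1(b) then places every point of $\Lambda_{R_t}(p)$ within $L\rho_N$ of $\Lambda_P^{\eta_N}(p)$. Theorem 1 and asymptotic equicontinuity give

$$\inf_{\theta\in\Lambda_P^{\eta_N}(p)}\mathbb G_N\psi_\theta-o_p(1)\le\sqrt N\{\hat V(p)-V(p)\}\le\sup_{\theta\in\Lambda_P^{\eta_N}(p)}\mathbb G_N\psi_\theta+o_p(1),\tag{8}$$

uniformly in $p\in[0,\bar p]$. The index sets in (8) are nonrandom. For fixed $P$ and $p$, Lemma 2 and compactness allow us to replace them by $\Lambda_P(p)$.

### 3.3 Pointwise and functional limits

*Proof of Theorem 2.* For (i), let $p_n\to p$ in $\mathscr P$, $\eta_n\to0$ and $\theta_n\in\Lambda_P^{\eta_n}(p_n)$. By Lemma 2, every limit point of $\theta_n$ has centered score $\psi_p$. Thus the centered $\psi_{\theta_n}$ converge to $\psi_p$ in $L^2(P)$. This proves continuity of $p\mapsto\psi_p$ and, by compactness of $\mathscr P$,

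$$\lim_{\eta\downarrow0}\ \sup_{p\in\mathscr P}\ \sup_{\theta\in\Lambda_P^\eta(p)}\operatorname{sd}_P(\psi_\theta-\psi_p)=0.\tag{9}$$

The class is $P$-Donsker, so (8) and (9) give (i).

For (ii), the upper bound follows from (8). For the lower bound, take $\theta\in\Lambda_P(p)$, arising from a maximizer $m_0$. The criterion $\phi(m,\mu)-|m-m_0|^2$ has the same population value, and its index set at $p$ is $\{\theta\}$. Its sample value is at most $\hat V(p)$. Applying (i) to this criterion gives

$$\sqrt N\{\hat V(p)-V(p)\}\ge\mathbb G_N\psi_\theta-o_p(1).$$

A finite net of the compact set $\Lambda_P(p)$ and asymptotic equicontinuity extend this to the maximum over $\theta$. □

*Proof of (4) and Theorem 3.* Subtracting a smooth margin subtracts the same linear term from the estimator and from every score. It therefore suffices to derive the expansions for $\delta=\delta(p)$.

*Scores.* The identity

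$$\mathbb E[DY]/B_D-\delta=\{\mathbb E[DW]-\delta\}/B_D\tag{10}$$

shows that the optimal rules are the maximizers of $\mathbb E[DW]$, and that this maximum is $\delta$. At such a rule, differentiation in $m$ gives $v'f=W/B_D$. The derivatives of $\beta$ and $r$ with respect to $\mu$ in direction $f$ are $Q^{-1}xu$ and $-Q^{-1}x(r'x)$. The corresponding derivatives of $\mathbb E[DY]$ and $\mathbb E[DZ]$, with $m$ held fixed, are

$$-x'Q^{-1}\{(r'x)\mathbb E[Dxu]+u\,\mathbb E[Dx\,r'x]\},\qquad (1-B_D)Z-\frac{2r'x}{a'r}\,x'Q^{-1}\mathbb E[Dx\,r'x].$$

By the quotient rule, $B_D\,\ell'f$ is the first expression plus $\delta$ times the second. This proves (4).

*Limits.* If the quantile of $W$ is unique, Theorem 2(ii) applies. Otherwise the quantiles form an interval $[\xi^-,\xi^+]$ whose interior has no mass, and $D=\mathbf 1\{W\ge\xi^+\}$ is the only optimal rule. On that interval,

$$\psi_{D,\xi}=\psi_{D,\xi^+}+(\xi^+-\xi)D/B_D.\tag{11}$$

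The lower bound by $\min_\xi\mathbb G_N\psi_{D,\xi}-o_p(1)$ follows from (8).

For the upper bound, let $\hat D$ be a sample optimizer and put $\hat m=P_N[\hat Df]$. Lemma 1(a) and uniqueness give $\hat m\to P[Df]$ in probability. Therefore

$$\hat V(p)=\phi(\hat m,Pf)+\ell'(P_N-P)f+o_p(N^{-1/2}).$$

For $\xi\in\{\xi^-,\xi^+\}$, we have $\delta=P(W-\xi)_++p\xi$. The algebra in (10) and inequality (1) give, with probability tending to one,

$$\phi(\hat m,Pf)-\delta=\frac{P_N[\hat DW]-\delta}{1-P_N[\hat DZ]}\le\frac{(P_N-P)(W-\xi)_+}{B_D+o_p(1)}.$$

Hence $\sqrt N\{\hat V(p)-\delta\}\le\mathbb G_N\psi_{D,\xi}+o_p(1)$ at both endpoints. By (11), the minimum over the interval is attained at an endpoint.

*Necessity.* For distinct centered scores,

$$\mathbb E\max(\mathbb G\psi,\mathbb G\tilde\psi)=\|\psi-\tilde\psi\|_{L^2(P)}/\sqrt{2\pi}>0,$$

and the expected minimum is the negative of this. At an irregular budget, the marginal limit thus has nonzero mean. Sufficiency is Theorem 2(i). □

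### 3.4 Multiplier validity

*Proof of Theorem 4.* Take arbitrary sequences $P^{(N)}\in\mathbf P$ and $\mathscr P_N$. Let $A_N$ be the closure of $\bigcup_{p\in\mathscr P_N}\Lambda_{P^{(N)}}^{\varepsilon_N/2}(p)$. It suffices to prove (i) along subsequences on which $P^{(N)}\to_2P^\infty$ and $d_H(A_N,A)\to0$ for a compact $A\subset\Theta$. Every subsequence has a further subsequence of this kind.

For a process $X$, write $\|X\|_A=\sup_{\theta\in A}|X\psi_\theta|/s(\theta)$. Let $F$ be the distribution function of $\|\mathbb G\|_A$, with $(1-\alpha)$-quantile $q_A$. A centered Gaussian measure on a separable Banach space gives positive mass to every ball around zero and is log-concave (Borell, 1974). Hence $\log F$ is finite and concave on $(0,\infty)$. It follows that $F$ is continuous there, and strictly increasing wherever $F<1$.

*Estimation error.* With probability tending to one, $L\rho_N\le\varepsilon_N/2$. Lemma 1(b) then gives, for all $p$,

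$$\text{every point of }\Lambda_{P^{(N)}}^{\varepsilon_N/2}(p)\text{ is within }L\rho_N\text{ of }\hat\Lambda(p).\tag{12}$$

By Lemma 3, the supremum of $s$ over the first set is at most $\hat s_p+o_p(1)$, uniformly in $p$. Apply (8) with $\eta_N=\varepsilon_N/2$, and use $\hat s_p\ge s_0$, to obtain

$$\sup_{p\in\mathscr P_N}\frac{\sqrt N|\hat V(p)-V(p)|}{\hat s_p}\le\|\mathbb G_N\|_{A_N}+o_p(1)\rightsquigarrow\|\mathbb G\|_A.$$

*Critical value.* By (12), every point of $A$ is within a common distance $o_p(1)$ of $\bigcup_{p\in\mathscr P_N}\hat\Lambda(p)$. By Lemma 3, the statistic (5) is at least $\|\mathbb G_N^*\|_A$ minus a term that is conditionally negligible in probability. The conditional law of $\|\mathbb G_N^*\|_A$ converges to $F$. Thus $\hat q\ge q_0-o_p(1)$, where $q_0=\max\{q_A,z_{1-\alpha/2}\}>0$.

*Coverage and width.* Since $F$ is continuous at $q_0$, the lower limit of the coverage probability is at least $F(q_0)\ge1-\alpha$. This includes the case $\|\mathbb G\|_A=0$ almost surely. Replacing each $\hat\Lambda(p)$ by $\Theta$ bounds $\hat q$ and $\sup_p\hat s_p$ by $O_p(1)$ quantities. This proves (i).

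*Exactness.* Fix $P$ and $\mathscr P$ as in (ii). By Lemma 2, $A=\bigcup_{p\in\mathscr P}\Lambda_P(p)$. With probability tending to one, Lemma 1(b) also places $\hat\Lambda(p)$ within $L\rho_N$ of $\Lambda_P^{2\varepsilon_N}(p)$ for every $p$. With (12) and Lemma 2, this gives $d_H(\bigcup_p\hat\Lambda(p),A)=o_p(1)$. With (9), it gives $\hat s_p=\max\{s_0,\sigma(p)\}+o_p(1)$ uniformly.

The statistic (5) therefore converges conditionally to

$$\|\mathbb G\|_A=\sup_{p\in\mathscr P}|\mathbb G\psi_p|/\max\{s_0,\sigma(p)\}.$$

This variable dominates the absolute value of a standard normal. Hence $q\ge z_{1-\alpha/2}$, $F$ is strictly increasing, and $\hat q\to q$ in probability. Theorem 2(i) completes the proof of (ii).

*Comparison.* Under the assumptions of Theorem S3, every budget in $\mathscr P$ is regular by Proposition 1(a) below. By (4), $\psi_p$ is the gap score in equation (S9). The proof of Theorem S3 shows that its standard deviations converge uniformly to $\sigma$ and that its multiplier statistic has the conditional limit just displayed. Its critical value therefore also tends to $q$. Its estimated orientation is correct with probability tending to one, and its center is the whole-observation estimator of Section 3.1. This proves (iii). □

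## 4 Regular Populations and Examples

### 4.1 Sufficient conditions

**Proposition 1** (Regular budgets). *Suppose Assumption 1 holds for $\{P\}$, and let $0<p\le\bar p$.*

*(a) With fixed adjustments, $p$ is regular if $W$ has a unique $(1-p)$-quantile $\xi$ and the event $\{W=\xi\}$ is null or carries a single value of $f$.*

*(b) With refitting, suppose every $Q_D$ is nonsingular and $y$ has an everywhere positive density given $x$. Then Theorem 2(ii) applies. The budget $p$ is regular if all optimal rules give the same $\beta_D$, which holds for Lebesgue-almost every contrast $a$.*

*Proof.* In (a), equality in (1) determines $D$ off $\{W=\xi\}$, and the budget determines the mass deleted on that event. So the optimal moments and the cutoff are unique.

In (b), differentiation at an optimal rule gives

$$U:=v'f=(a'Q_D^{-1}x)(y-x'\beta_D),\qquad \ell'f=Y-U.$$

Up to centering, the score is

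$$\psi=Y-\min(U,\xi).\tag{13}$$

The variable $U$ has full support and no atom except possibly at zero. Its quantile $\xi$ is therefore unique. The normal equations give $\mathbb E[(1-D)U]=0$, which is impossible for an upper-tail rule with $\xi\le0$. Hence $\xi>0$, and every optimal rule takes only the values $0$ and $1$ almost surely.

If two optimal rules share $\beta_D$, their average has the same coefficient and is also optimal. It must take only the values $0$ and $1$, so the two rules coincide. Finally, the set of attainable $\beta_D$ is compact and does not depend on $a$. Its support function is convex, hence differentiable almost everywhere. Differentiability at $-a$ makes the minimizer of $a'\beta_D$ unique. □

### 4.2 A stratified experiment with a binary outcome

Let the stratum $j$ be uniform on $\{1,\dots,M\}$, and let the treatment $w=\pm1$ be an independent fair sign. Regress $y\in\{\pm1\}$ on $w$ and the stratum indicators, with $a$ selecting the coefficient of $w$. Let $\mathbf P$ contain all conditional laws of $y$, and let $P_0$ make $y$ an independent fair sign. We consider fixed adjustments at $p=1/4$. Assumption 1 holds, so Theorem 4 applies.

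**Proposition 2** (Failure of the plug-in interval).

*(a) Under $P_0$, with independent standard normal $\zeta_0,\dots,\zeta_M$,*

$$\sqrt N\{\hat\delta(\tfrac14)-\tfrac13\}\rightsquigarrow\frac{\zeta_0}3+\frac{\sqrt{34}}{9\sqrt M}\sum_{j=1}^M|\zeta_j|.$$

*The upper limit of the coverage of the 95% interval in Corollary S3 is below $0.08$ for $M=40$, and tends to zero as $M\to\infty$.*

*(b) Consider any interval with uniform asymptotic coverage 95% on $\mathbf P$. Under $P_0$, its length is at least $M^{1/4}/(4\sqrt N)$ with asymptotic probability at least $0.49$.*

*Proof.* Under $P_0$, we have $Y=wy$, $Z=1$, $B_D=3/4$ and $\delta=1/3$. The cutoff $\xi=4/3$ is unique. The optimal rules are those of budget $1/4$ supported on $\{wy=1\}$. Their imbalances $\pi_j=\mathbb E[Dw\mid j]=\mathbb E[Dy\mid j]$ range over $[-1/4,1/4]^M$.

Both $x'Q^{-1}\mathbb E[Dxu]$ and $x'Q^{-1}\mathbb E[Dx\,r'x]$ equal $w/4+\pi_j$. By (4), the centered scores are

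$$-\tfrac13\{wy+4\pi_j(y+\tfrac53w)\}.$$

The variable $wy$ and the $M$ stratum-specific versions of $y+\frac53w$ are uncorrelated, with variances $1$ and $34/(9M)$. Theorem 3 gives the stated limit.

Every score has variance at most $43/81$. The plug-in standard error uses an index in $\Lambda_{P_N}(\lfloor N/4\rfloor/N)$, which approaches $\Lambda_{P_0}(1/4)$ by Lemmas 1 and 2. The plug-in half-width multiplied by $\sqrt N$ is thus at most $1.96\sqrt{43}/9+o_p(1)$, and $1.96\sqrt{43}/9<1.43$.

The limit law has mean $\frac{\sqrt{34}}9\sqrt{2M/\pi}$ and variance $\frac19+\frac{34}{81}(1-\frac2\pi)<0.264$. For $M=40$, the mean exceeds $3.26$. Cantelli's inequality bounds limiting coverage by $0.264/(0.264+1.83^2)<0.08$. The corresponding bound vanishes as $M\to\infty$.

For (b), put $\eta=M^{1/4}/\sqrt N$. For $\lambda\in\{\pm1\}^M$, let $P_\lambda$ have density $1+\eta\lambda_jy$ with respect to $P_0$. The two largest values of $Y$ under $P_\lambda$ are $1+\eta$ and $1-\eta$, with masses $(1-\eta)/4$ and $(1+\eta)/4$. Hence $\delta(1/4)=(1+\eta-2\eta^2)/3$ for every $\lambda$.

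The $\chi^2$-divergence of the uniform mixture of the $P_\lambda^{\otimes N}$ from $P_0^{\otimes N}$ satisfies

$$1+\chi^2=\mathbb E_{\lambda,\tilde\lambda}\big(1+\eta^2\lambda'\tilde\lambda/M\big)^N\le\cosh^M(N\eta^2/M)\le e^{1/2}.$$

Their total variation distance is at most $\frac12\sqrt{\chi^2}<0.41$. Under $P_0$, the interval therefore contains both target values with asymptotic probability at least $0.90-0.41$. These values eventually differ by at least $\eta/4$. □

The plug-in half-width is bounded in $M$ on the $N^{-1/2}$ scale. By (b), no recentering can make that interval uniformly valid for large $M$. We do not claim that our band has the optimal dependence on $M$.

### 4.3 Refitting with smooth outcomes

Density conditions alone do not give a centered Gaussian limit after refitting. Let $x=(1,w)'$ and $y=y_0+\tau\zeta$, where $w$ and $y_0$ are fair signs, $\zeta$ is standard normal, and all three are independent. Let $a$ select the slope and take $\bar p=1/4$. For $\tau>0$, this population satisfies Proposition S6, so the fixed-adjustment curve has a Gaussian limit.

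**Proposition 3** (Symmetry breaking). *For all sufficiently small $\tau>0$, the limit law of $\sqrt N\{\hat\delta^{\rm re}(1/4)-\delta^{\rm re}(1/4)\}$ has positive mean.*

*Proof.* Each arm retains mass at least $1/4$, so Assumption 1 holds. At $\tau=0$, we have $\delta(1/4)=1/3$, while deleting $\{w=y=1\}$ shows that $\delta^{\rm re}(1/4)\ge1/2$. The law at $\tau$ converges in $\rho$ to the law at zero. By Lemma 1(a), $\delta^{\rm re}(1/4)>\delta(1/4)$ for small $\tau$.

Let an optimal refitting rule retain masses $n_+$ and $n_-$ in the two arms. If these were equal, $w$ would remain orthogonal to the intercept, and the refitted movement would equal the fixed-adjustment movement. Hence $n_+\ne n_-$.

The reflection $(w,y)\mapsto(-w,-y)$ preserves the law and the slope. It gives a second optimal rule with $n_+$ and $n_-$ exchanged. For the first rule, $a'Q_D^{-1}x=w/(2n_w)$. On the arm $w=1$ and for sufficiently negative $y$, the two scores (13) thus have slopes $1-1/(2n_+)$ and $1-1/(2n_-)$ in $y$. So $\mathcal S(1/4)$ has at least two elements. By Proposition 1(b), the limit is the maximum of $\mathbb G$ over that set, which has positive mean. □
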